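\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}

\newtheorem{DEF}{Definition}
\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{COR}{Corollary}
\newtheorem{CLM}{Claim}
\newtheorem{PRO}{Proposition}
\theoremstyle{definition}
\newtheorem{EXA}{Example}

\newcommand{\ext}{\mathrm{ext}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Treewidth in Persuasive Argumentation:\\
Algorithms and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bench-Capon's value-based argumentation, an audience ranks values and thereby decides which attacks succeed. It is hard in general to decide whether an argument convinces some audience (subjective acceptance) or every audience (objective acceptance). Kim, Ordyniak, and Szeider (\emph{Artificial Intelligence} 175, 2011) found two tractable cases: systems whose extended graph structure has bounded treewidth, and bipartite systems with at most two arguments per value.

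We study how far these results can be improved. Given a tree decomposition of width $k$ of the extended graph structure, we solve both problems in time $k!\,2^{O(k)}n$. For path decompositions, time $(k!)^{1-\eps}n^{O(1)}$ is possible for some $\eps>0$ if and only if the Primal Pathwidth SETH fails, and time $(k!)^{o(1)}n^{O(1)}$ (with effective $o(1)$) would imply $\mathrm{FPT}=\mathrm{W}[1]$. This holds even for systems with at most two arguments per value that are a single attack away from being bipartite. We also connect the two tractable cases. Suppose that each value has at most two arguments and that a fixed number $p\geq1$ of arguments meets all odd cycles of the extended graph structure. Then the dependence on $k$ drops to $(\lfloor 3p/2\rfloor+3)^k$, and under the Primal Pathwidth SETH no base below $\lceil p/2\rceil+3$ is possible. Under this hypothesis the optimal base is therefore linear in $p$, and it is exactly $4$ for $p=1$.
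\end{abstract}

\section{Introduction}

Dung's abstract argumentation~\cite{Dung} describes a debate by a set of arguments and a relation of attack between them. Bench-Capon~\cite{BC} adapted this model to persuasion. Each argument promotes a \emph{value}, an \emph{audience} ranks the values, and an attack fails if the audience ranks its target above its source. An argument is \emph{subjectively accepted} if it prevails before some audience, and \emph{objectively accepted} if it prevails before all. The two decision problems are NP-complete and co-NP-complete, respectively~\cite{DB}. They stay so if the attacks form a tree and each value has at most three arguments~\cite{Dunne}.

Kim, Ordyniak, and Szeider~\cite{KOS} obtained two positive results. Both problems take polynomial time on bipartite systems of \emph{value-width}~2, that is, with at most two arguments per value. Both take linear time if the \emph{extended graph structure}, which joins arguments that attack each other or share a value, has treewidth bounded by a constant $k$. The second result rests on Courcelle's Theorem and leaves the dependence on $k$ open.

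For argumentation without values this dependence has since been studied closely. Credulous acceptance under the preferred semantics takes time $2^{O(k)}n$~\cite{DPW}, and there are conditional lower bounds for various semantics~\cite{FHM} and extensions to clique-width~\cite{MHGF}. For value-based systems we know of no published explicit upper bound and no superexponential lower bound.

\paragraph{Our Contribution}
We determine the dependence on $k$ up to a factor $1+o(1)$ in the exponent, under a hypothesis that is also necessary in the case of path decompositions. We further show that the two tractable cases are the ends of one scale. We use the following notions.
\begin{itemize}
\item The \emph{width} $k$ is the width of a given tree decomposition of the extended graph structure.
\item The \emph{oddness} of a system is the least number of arguments whose deletion makes the extended graph structure bipartite.
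\item The \emph{Primal Pathwidth SETH} (pw-SETH)~\cite{Lampis} says that the standard dynamic program for 3SAT on path decompositions has the optimal base $2$. The weaker \emph{pw-ETH}~\cite{LV} says that it cannot be made subexponential. The pw-ETH follows from $\mathrm{FPT}\neq\mathrm{W}[1]$.
\end{itemize}
Both acceptance problems can be decided
\begin{itemize}
\item[(P1)] in time $k!\,2^{O(k)}n$ for all systems;
\item[(P2)] in time $(\lfloor 3p/2\rfloor+3)^k\,n^{O(1)}$ for value-width 2 and oddness at most $p$, for every fixed $p$.
\end{itemize}
Our main results are the following lower bounds. They hold for both problems, for value-width~2, and for path decompositions.
\begin{itemize}
\item[(N1)] Time $(k!)^{1-\eps}n^{O(1)}$ is possible for some $\eps>0$ if and only if the pw-SETH fails.
\item[(N2)] Time $(k!)^{o(1)}n^{O(1)}$, with effective $o(1)$, is possible if and only if the pw-ETH fails.
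\item[(N3)] Under the pw-SETH, time $(\lceil p/2\rceil+3-\eps)^k\,n^{O(1)}$ is impossible for oddness at most $p$, for every $p\geq1$ and $\eps>0$.
\end{itemize}
Results (N1) and (N2) hold even for systems that become bipartite when one attack is deleted. So a single attack leads from the polynomial case of~\cite{KOS} to the full factorial cost. Distance from bipartiteness in the \emph{extended} graph structure behaves more gradually. Oddness $0$ falls into the polynomial case, and under the pw-SETH the optimal base is $4$ for oddness $1$ and $\Theta(p)$ for oddness $p$. For $p\geq2$ we do not determine the base exactly; our bounds differ by a factor below $3$.

Lower bounds of the form $2^{o(k\log k)}$ were developed by Lokshtanov, Marx, and Saurabh~\cite{LMS}. Orderings have been used to store about $k\log k$ bits in a bag for directed feedback sets~\cite{Bonamy} and for logic programs~\cite{Hecher}. Reductions with the exact leading constant are known for coloring~\cite{Lampis} and for disjoint paths~\cite{BM}, and two-way reductions that preserve width go back to Iwata and Yoshida~\cite{IY}. For argumentation without values, NP-hardness at distance one from bipartite is due to Ordyniak and Szeider~\cite{OS}. The difficulty in our setting is that, for value-width~2, acceptance is witnessed by a single path, and every shortcut of the intended path is a potential false witness.

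Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:odd} contains the main construction and proves (N3) and (P2). Section~\ref{sec:fact} proves (P1), (N1), and (N2), and Section~\ref{sec:concl} concludes. Routine proofs are collected in an appendix.

\section{Systems, graphs, and hypotheses}\label{sec:pre}

\subsection{Value-based systems}

\begin{DEF}
A \emph{value-based system} $F=(X,A,V,\eta)$ consists of a finite set $X$ of \emph{arguments}, a set $A\subseteq X\times X$ of \emph{attacks}, and a map $\eta$ from $X$ onto a set $V$ of \emph{values}, such that no directed cycle of attacks stays within one value.
\end{DEF}

An \emph{audience} is a total order $\leq$ on $V$. We obtain $F_\leq$ from $(X,A)$ by removing the attacks $(x,y)$ with $\eta(x)<\eta(y)$. This directed graph is acyclic. Hence exactly one set $S\subseteq X$ contains no attack of $F_\leq$ and attacks every argument of $X\setminus S$ in $F_\leq$. It is the unique preferred extension~\cite{Dung}, and we call it the \emph{extension} of $F_\leq$. Given $F$ and $x_1\in X$, \textsc{Subjective Acceptance} asks whether $x_1$ is in the extension for some audience. \textsc{Objective Acceptance} asks whether this holds for every audience.

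\subsection{Graphical models and parameters}

We follow~\cite{KOS}. The \emph{graph structure} $G_F$ is the undirected graph underlying $(X,A)$, and $F$ is \emph{bipartite} if $G_F$ is. The \emph{extended graph structure} $G_F^\ext$ also joins any two arguments of equal value. The \emph{value graph} has vertex set $V$ and joins two values if there is an attack between their arguments. The \emph{value-width} is $\max_v|\eta^{-1}(v)|$, and the \emph{attack-width} is the number of attacks between arguments of equal value. By ``value-width 2'' we mean at most 2.

\begin{DEF}
The \emph{oddness} of $F$ is the least size of a set $Z\subseteq X$ such that $G_F^\ext-Z$ is bipartite.
\end{DEF}

For tree and path decompositions see~\cite{Cygan}. An \emph{instance of width $k$} consists of $F$, $x_1$, and a tree decomposition of $G_F^\ext$ of width $k$. It is a \emph{path instance} if the decomposition is a path. We write $n$ for the total size of the input, and logarithms are binary.

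\subsection{Complexity hypotheses}

Refutations of the Exponential Time Hypothesis were announced in 2026 (see~\cite{LV,Molter}), and we do not use it. The \emph{primal graph} of a formula joins variables that share a clause. A 3CNF formula \emph{of width $\tau$} is one given with a path decomposition of width $\tau$ of its primal graph. The pw-SETH~\cite{Lampis} states that for no $\eps>0$ can satisfiability of such formulas be decided in time $(2-\eps)^\tau n^{O(1)}$. The pw-ETH~\cite{LV} excludes time $2^{o(\tau)}n^{O(1)}$.

As in~\cite{LV}, little-$o$ in a hypothetical running time is \emph{effective}: $o(h)$ stands for $h/f$ with $f$ computable, nondecreasing, and unbounded. Lampis and Vasilakis~\cite{LV} show that the pw-ETH is equivalent to $\mathrm{XNLP}\not\subseteq\mathrm{FPT}$. In particular it follows from $\mathrm{FPT}\neq\mathrm{W}[1]$.

\section{Value-width 2 and oddness}\label{sec:odd}

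\begin{THE}\label{thm:odd}
Let $p\geq1$.

\emph{(A)} Both acceptance problems can be decided in time $(\lfloor3p/2\rfloor+3)^k\,(p+1)^{O(p)}\,n^{O(1)}$ for instances of width $k$, value-width~2, and oddness at most $p$.

\emph{(B)} Assume the pw-SETH and let $0<\eps<1$. Neither problem can be decided in time $(\lceil p/2\rceil+3-\eps)^k\,n^{O(1)}$ for path instances of width $k$, value-width~2, and attack-width~2 whose extended graph structure can be made bipartite by deleting at most $p$ edges.
\end{THE}

The systems in (B) have oddness at most $p$, so the bounds meet for $p=1$.

\begin{COR}
For value-width~2 and oddness at most~1, both problems can be decided in time $4^kn^{O(1)}$. Under the pw-SETH the base $4$ cannot be lowered.
\end{COR}

We first describe the witnesses for acceptance, then prove (B), and then (A).

\subsection{Lines}

Let $F$ have value-width 2. If an argument $x$ shares its value with another argument, we call the latter the \emph{partner} $\bar x$ of $x$. The following notion is the certifying path of~\cite{KOS} without its minimality conditions.

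\begin{DEF}
A \emph{line} for $x_1$ is a sequence $(x_1,\dots,x_\ell)$ of arguments with distinct values, called its \emph{entries}, such that:
\begin{itemize}
\item[L1] For $i<\ell$, the partner $\bar x_i$ exists and is attacked by $x_{i+1}$.
\item[L2] No entry attacks an earlier entry.
\item[L3] If $\bar x_\ell$ exists and is not attacked by $x_\ell$, then $\bar x_\ell$ attacks no entry.
\end{itemize}
\end{DEF}

\begin{LEM}[cf.\ {\cite[Lemma 1]{KOS}}]\label{lem:line}
In a system of value-width 2, $x_1$ is subjectively accepted if and only if there is a line for $x_1$.
\end{LEM}

A direct proof is in the appendix.

\begin{LEM}[{\cite[Lemma 2]{KOS}}]\label{lem:obj}
Let $F$ have value-width 2, and let $F'$ arise by deleting the arguments of value $\eta(x_1)$. Then $x_1$ fails to be objectively accepted in $F$ if and only if some attacker of $x_1$ has value $\eta(x_1)$ or is subjectively accepted in $F'$.
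\end{LEM}

\begin{EXA}
Take arguments $a,\bar a,b,\bar b,c$ and attacks $(\bar a,a)$, $(b,\bar a)$, $(\bar b,a)$, $(c,\bar b)$. The only line for $a$ is $(a,b,c)$, since the attacks on $a$ prevent an earlier stop. Adding the attack $(c,a)$ destroys this line, whereas adding $(a,c)$ does not. An attack between two entries thus tests which of them comes first.
\end{EXA}

\subsection{Codes}

In our reduction a line runs through \emph{phases} $0,\dots,p$, where $p$ is odd. It changes the side of a bipartition from each phase to the next. One argument in a bag can then remember the odd phase in which it was used, or that it was not used. Two more states arise if the line may cross the bag through this argument in the last two phases. We name these states by the alphabet
\[
\Sigma_p=\{-1,1,3,\dots,p\}\cup\{*_{p-1},*_p\},\qquad |\Sigma_p|=(p+1)/2+3,
\]
where $-1$ stands for ``not used''.

Consider words in $\Sigma_p^g$. Suppose that each position $1,\dots,g$ is declared \emph{left} or \emph{right}, and that the positions are partitioned into \emph{blocks}. Fix $m\geq0$. A word is \emph{balanced} if, in every block, each of $*_{p-1}$ and $*_p$ occupies exactly $m$ left and $m$ right positions.

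For phase $p-1$ the left positions are called \emph{forward} and the right positions \emph{backward}. For phase $p$ it is the other way round. Let $a$ be balanced, $Q$ a block, and $i\in\{p-1,p\}$. Let $f_1<\dots<f_m$ be the forward and $b_1<\dots<b_m$ the backward positions of $Q$ at which $a$ has the letter $*_i$. The \emph{pattern} of $a$ for $(Q,i)$ is
\[
(f_1,-b_1,f_2,-b_2,\dots,f_m,-b_m).
\]
There are at most $2^{|Q|}$ possible patterns for $(Q,i)$, and we number them $1,2,\dots$ in lexicographic order. The \emph{rank} of $a$ is the sum, over all $(Q,i)$, of the numbers of its patterns.

\begin{DEF}
A \emph{code} is a set $C\subseteq\Sigma_p^g$ of balanced words that all have the same rank, the same number of left positions with letter $-1$, and the same number of right positions with letter $-1$.
\end{DEF}

\begin{LEM}\label{lem:code}
For every odd $p$ and $0<\delta<1$ there is a code $C\subseteq\Sigma_p^g$ of size $2^\mu$, for some integers $g\geq1$ and $\mu\geq(1-\delta)g\log|\Sigma_p|$.
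\end{LEM}
\begin{proof}
Let $\beta=|\Sigma_p|$. Take $m$ blocks, each with $\beta m$ left and $\beta m$ right positions, so that $g=2\beta m^2$. Consider the words in which every letter occurs exactly $m$ times in each of the $2m$ half-blocks. The number of ways to fill a half-block is the largest of at most $(\beta m+1)^\beta$ multinomial coefficients with sum $\beta^{\beta m}$. So there are at least $\beta^g/(\beta m+1)^{2\beta m}$ such words. Their ranks are at most $2m\cdot2^{2\beta m}$. Keep the words of the most frequent rank, and discard at most half of them to reach a power of two. Then $\mu\geq g\log\beta-O(m\log m)$, which suffices for large $m$.
\end{proof}

\subsection{Hardness for systems of value-width 2}

All our lower bounds come from the following reduction.

\begin{PRO}\label{pro:red}
Let $p$ be odd, let $C\subseteq\Sigma_p^g$ be a code of size $2^\mu$ with $\mu\geq1$ an integer, and let $\Phi$ be a 3CNF formula of width $\tau$. In time polynomial in $p$, $g$, $|C|$, and the size of $\Phi$ with its decomposition, one can construct a path instance $(F,x_1)$ such that:
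\begin{enumerate}
\item $x_1$ is subjectively accepted if and only if $\Phi$ is satisfiable.
\item The width is at most $g\lceil(\tau+1)/\mu\rceil+O(g(p+|C|))$.
\item $F$ has value-width 2 and attack-width 2. It becomes bipartite by deleting one attack, and $G_F^\ext$ becomes bipartite by deleting $p$ edges.
\end{enumerate}
Property 3 can be replaced by ``$F$ has value-width 2 and attack-width 1''. In both versions, ``subjectively accepted'' can be replaced by ``not objectively accepted''.
\end{PRO}

We start from an intermediate problem. A \emph{linked formula} over $C$ is a sequence of \emph{stages}. Each stage has at most six variables of its own, ranging over $C$, and at most $6\mu+1$ clauses. A clause is a disjunction of at most three conditions ``$y\in S$'', where $y$ is a variable of the stage and $S\subseteq C$. There is also a set of disjoint pairs $(y,y')$ of variables, called \emph{links}, with $y$ in an earlier stage than $y'$. A \emph{solution} is an assignment that satisfies all clauses and gives linked variables the same word. The \emph{load} is the maximum, over $j$, of the number of links from a stage $\leq j$ to a stage $>j$.

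\begin{LEM}\label{lem:link}
From $\Phi$ and $C$ one can construct in polynomial time a linked formula of load at most $\lceil(\tau+1)/\mu\rceil$ that has a solution if and only if $\Phi$ is satisfiable.
\end{LEM}

The proof is a standard grouping of variables and appears in the appendix. We turn the linked formula into a directed graph, the \emph{network}, and the network into a system.

\paragraph{The network.}
Its vertices are \emph{nodes} and \emph{channels}. For each link $(y,y')$ there is one channel for each of the $g$ positions. When the link is clear we identify channels with positions. For a left position the \emph{near variable} of the channel is $y$ and the \emph{far variable} is $y'$. For a right position these roles are exchanged. Under an assignment, the \emph{near letter} and the \emph{far letter} of a channel are the letters that these two variables have at its position.

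The nodes are partitioned into \emph{boxes}, and each box belongs to a phase. Channels are shared between boxes. Every box has a \emph{start} node and an \emph{end} node. Its other nodes may carry a \emph{guard}, which is a condition on one variable. Boxes of the first four kinds below consist of parallel branches from the start to the end.

\begin{enumerate}
\item \emph{Choice boxes.} Each variable $y$ has one in phase $0$ and one in phase $1$. There is a single-node branch for every $a\in C$. In phase $1$ this node has the guard $y=a$.

\item \emph{Clause boxes.} Each clause has one in phase $1$. There is a single-node branch for each of its conditions, guarded by that condition.

\item \emph{Visit boxes.} Each channel $d$ has one in every odd phase $i$. One branch is a single node with the guard ``the near letter of $d$ is not $i$''. The other is $u\to d\to v$, where both nodes $u,v$ have the guard ``the near letter of $d$ is $i$''.

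\item \emph{Test boxes.} Each channel $d$ has two in every even phase $j$, one for each sign $\pm$. One branch is a single node with the guard ``the far letter of $d$ is not $j\pm1$''. The other is a single unguarded node, called a \emph{plus test} or a \emph{minus test} of $d$ according to the sign.

\item \emph{Crossing boxes}, present only if $m\geq1$. There is one for each link $(y,y')$, block $Q$, and phase $i\in\{p-1,p\}$. For every $a\in C$, with pattern $(f_1,-b_1,\dots,f_m,-b_m)$ for $(Q,i)$, we add paths of length two, each through a new node:
\begin{itemize}
\item from the start to $f_1$, from $b_h$ to $f_{h+1}$ for $h<m$, and from $b_m$ to the end, with the guard $y=a$;
\item from $f_h$ to $b_h$ for $h\leq m$, with the guard $y'=a$.
\end{itemize}
\end{enumerate}

The \emph{stage} of a box is, in the five cases, that of $y$, of the clause, of the near variable, of the far variable, and of $y$. The boxes of one kind in one phase form a \emph{row}. We pad each row with trivial boxes, consisting of one arc, so that it has a box of every stage. We then order all boxes by phase, within a phase by kind, and within a row by stage. An arc leads from the end of each box to the start of the next. Let $s_i$ be the start of the first box and $e_i$ the end of the last box of phase $i$. For a node $u$ let $\pi(u)\in\{0,1\}$ be the parity of its phase.

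\paragraph{The system.}
Each node $u$ gives a value with two arguments $x_u,z_u$. Each channel $d$ gives a value with two arguments $d^0,d^1$. The query argument is $x_1=x_{s_0}$. The attacks are as follows.
\begin{itemize}
\item[A1] For an arc $u\to v$ between nodes, $x_v$ attacks $z_u$.
\item[A2] For an arc $u\to d$ into a channel, $d^{\pi(u)}$ attacks $z_u$. In addition, $d^{1-\pi(u)}$ attacks $x_u$ if the phase of $u$ is less than $p$, and $d^0$ attacks $x_{s_p}$ if it is $p$.
\item[A3] For an arc $d\to v$ out of a channel, $x_v$ attacks $d^{1-\pi(v)}$.
\item[A4] For $u\notin\{e_1,\dots,e_p\}$, $z_u$ attacks $x_{s_{\pi(u)}}$. For $u\in\{e_1,\dots,e_{p-1}\}$, $z_u$ attacks $x_{s_{1-\pi(u)}}$.
\item[A5] Let $u$ have the guard $y\in S$. Let $v$ be the node of a word $a\notin S$ in the choice box of $y$ in phase $1-\pi(u)$. Of $x_u$ and $x_v$, the one in the later phase attacks the other.
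\item[A6] If $u$ is a plus test of $d$, then $x_u$ attacks $d^1$. If $u$ is a minus test of $d$, then $d^1$ attacks $x_u$.
\end{itemize}
The only attacks within a value are $(z_{s_0},x_{s_0})$ and $(z_{s_1},x_{s_1})$. So $F$ is a value-based system of value-width~2 and attack-width~2. The use of attacks as forbidden pairs in A5 follows the NP-hardness proof in~\cite{KOS}.

\begin{CLM}\label{clm:complete}
If the linked formula has a solution, then there is a line for $x_1$.
\end{CLM}
\begin{proof}
Under a solution the near and far letters of each channel agree. We walk from $s_0$ to $e_p$ through all boxes in order, using only nodes whose guards hold. In choice boxes we take the assigned word. In a test box we take the test only if the guard of the other branch fails. In a crossing box we pass $f_1,b_1,\dots,f_m,b_m$. A channel with letter $i\geq1$ or $*_i$ is used once, in phase $i$. A channel with letter $-1$ is not used.

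Replace each node $u$ on this path by $x_u$, and each channel $d$ used in phase $i$ by $d^{\,i\bmod 2}$. Then L1 holds by A1--A3, and L3 holds because $z_{e_p}$ attacks nothing. For L2 we check the attacks that involve no argument $z_u$.

If $u\to d$ is an arc, then $d$ is the only out-neighbor of $u$. So if $x_u$ is an entry, $d^{\pi(u)}$ is an entry and $d^{1-\pi(u)}$ is not. The same holds for an arc $d\to v$, as $d$ is the only in-neighbor of $v$. The argument $d^0$ can be an entry only in phase $p-1$, before $x_{s_p}$. This settles A2 and A3. No attack of A5 joins two entries, since all guards on the path hold.

Finally, a plus test of $d$ in phase $j$ is used only if $d$ has the letter $j+1$, and then it precedes $d^1$. A minus test is used only if $d$ has the letter $j-1$, and then $d^1$ precedes it or is no entry. This settles A6.
\end{proof}

For the converse, note that a single crossing box does not enforce equality of patterns.

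\begin{EXA}
Let $m=2$, and let $a$ and $a'$ have the patterns $(2,-4,3,-6)$ and $(1,-5,2,-6)$. If $y=a$ and $y'=a'$, the box can be passed through channels $2$ and $6$ alone. If $y=a'$ and $y'=a$, the path gets stuck at channel~$1$.
\end{EXA}

We will see that such shortcuts go in only one direction of the lexicographic order. Kapoutsis~\cite{Kap} used a triangular structure of this kind for zigzag runs of two-way automata. The fixed rank then turns the inequalities into equalities, much like the counting gadgets of~\cite{IY}.

\begin{CLM}\label{clm:sound}
If there is a line for $x_1$, then the linked formula has a solution.
\end{CLM}
\begin{proof}
The attackers of $z_u$, $d^0$, and $d^1$ are all listed in A1--A3 and A6. By L1 the line therefore traces a path $P$ from $s_0$ in the network, extended by arcs from each channel to its plus tests. A node $u$ is represented by $x_u$. A channel $d$ entered from $u$ is represented by $d^{\pi(u)}$, and the next node again has parity $\pi(u)$. No vertex is repeated, because entries have distinct values.

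\emph{Step 1: $P$ passes through all boxes in order.} Suppose that $P$ has passed all boxes before a box $B$ of phase $i$ and has reached the start of $B$. Then $x_{s_0},\dots,x_{s_i}$ are entries. By L3 and A4, $P$ cannot stop at a node of phase at most $i$ other than $e_p$. By L3 and A2, it cannot stop at a channel entered from $B$. It remains to show that $P$ does not leave $B$ at a channel $d$. There are two cases.

Let $B$ be a visit box. Then $P$ has passed the choice boxes of phase $0$, and its choices there define an assignment $\alpha$. By A5 and L2, $\alpha$ satisfies the guards of all nodes of odd phase on $P$. So the near letter of $d$ is $i$. Every out-neighbor of $d$ of odd phase has a guard that fixes the near letter of $d$. In the visit box of phase $i'$ it fixes the letter $i'$. In the crossing box of phase $p$ it fixes the letter $*_p$, because there forward channels are right and are followed by guards on $y'$, while backward channels are left and are followed by guards on $y$. Hence the node after $d$ lies in $B$.

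Let $B$ be a crossing box. Then $i$ is the last phase of its parity, and $B$ lies in the last row of this phase. A node outside $B$ that follows $d$ is therefore a plus test, or the node $v$ of a visit box, in a box before $B$. Its only out-neighbor is the end of that box, which is already on $P$. So $P$ could neither stop nor continue there. This completes Step~1.

The guards in the choice boxes of phase $1$ force $P$ to choose $\alpha$ there too. By A5 and L2, $\alpha$ then satisfies all guards on $P$, in even phases as well. The clause boxes show that $\alpha$ satisfies all clauses. Now fix a link $(y,y')$, and put $a=\alpha(y)$ and $a'=\alpha(y')$.

\emph{Step 2: $a$ and $a'$ have the same patterns.} We may assume $m\geq1$. Fix $(Q,i)$, and write $f_h,b_h$ and $f'_h,b'_h$ for the positions in the two patterns. In the crossing box the forward channels are selected by $a$ and the backward channels by $a'$. Suppose that the patterns differ. Then $P$ follows their common prefix up to the first difference.

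If this difference is $f_h\neq f'_h$, then $P$ goes to $f_h$. To continue it needs $f_h\in\{f'_1,\dots,f'_m\}$. The first $h-1$ of these are $f_1,\dots,f_{h-1}$, so $f_h>f'_h$. If the difference is $b_h\neq b'_h$, then $P$ goes to $b'_h$, and in the same way $b'_h>b_h$. In both cases the pattern of $a$ is lexicographically greater.

Thus every pattern of $a$ is at least the corresponding pattern of $a'$. Since the ranks are equal, all patterns are equal. So $a$ and $a'$ agree wherever one of them has $*_{p-1}$ or $*_p$.

\emph{Step 3: $a=a'$.} Let $d$ be any other position, with near letter $i$ and far letter $i'$. Suppose $i\geq1$. The visit box of phase $i$ forces $d^1$ to be an entry in that phase. If $i'>i$, then $P$ uses the plus test of $d$ in phase $i'-1>i$, which attacks the earlier entry $d^1$. If $i'<i$, then $P$ uses the minus test of $d$ in phase $i'+1<i$, which is attacked by the later entry $d^1$. Both contradict L2, so $i'=i$.

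Hence $a$ and $a'$ can differ only where the near letter is $-1$ and the far letter is not. On left positions the near letter always comes from $a$, and on right positions from $a'$. The two words have equally many letters $-1$ on left positions, and equally many on right positions. So $a=a'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:red}]
Property 1 follows from the two claims and Lemmas~\ref{lem:line} and~\ref{lem:link}.

For property 2, call the arguments of the first and last nodes of all rows \emph{global}. There are $O(p)$ of them, including $x_{s_0}$, $x_{s_1}$, and $x_{s_p}$. Give $x_u$ and $z_u$ the stage of the box of $u$, except that nodes of crossing boxes with a guard on $y'$ get the stage of $y'$. Give $d^0$ the stage of the near variable of $d$. Each stage receives $O(g(p+|C|))$ arguments.

Every neighbor of $d^0$ other than $d^1$ is global or has the stage of $d^0$. Indeed, such a neighbor is $x_{s_p}$, or comes from a visit box of $d$, from a node that precedes $d$ in the crossing box of phase $p-1$, or from a node that follows $d$ in the crossing box of phase $p$. All these nodes have guards on the near variable. It follows that every edge of $G^\ext_F$ has a global end, or joins equal or consecutive stages, or joins some $d^1$ to one of the two stages of its link.

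Let the $j$th bag contain the global arguments, the arguments of stages $j$ and $j+1$, and the arguments $d^1$ of all links from a stage $\leq j$ to a stage $\geq j$. This is a path decomposition. The number of links that contribute to a bag exceeds the load by at most six, which gives property 2.

For property 3, put $x_u$ on side $\pi(u)$, $d^0$ on side $0$, and $d^1$ on side $1$. Put $z_u$ on side $\pi(u)$ if $u\in\{e_1,\dots,e_{p-1}\}$, and on side $1-\pi(u)$ otherwise. Going through A1--A6, we see that the only attack within a side is $(x_{s_1},z_{e_0})$. The only further edges of $G_F^\ext$ within a side are the $p-1$ edges $x_{e_i}z_{e_i}$ with $1\leq i<p$.

To obtain attack-width 1, let $z_{s_1}$ attack $x_{s_0}$ instead of $x_{s_1}$. The proofs of properties 1 and 2 are unchanged. For objective acceptance add, as in~\cite{KOS}, a new query argument that has a value of its own and is attacked only by $x_{s_0}$. By Lemma~\ref{lem:obj} it fails to be objectively accepted exactly if $x_{s_0}$ is subjectively accepted in $F$. This pendant vertex preserves both versions of property 3 and adds at most one to the width.
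\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}(B)]
If $p$ is even, replace it by $p-1$, which does not change $\lceil p/2\rceil$. Then $\beta=\lceil p/2\rceil+3$ equals $|\Sigma_p|$. Choose $\delta>0$ so small that
\[
\gamma=\frac{\log(\beta-\eps)}{(1-\delta)\log\beta}<1,
\]
and fix a code as in Lemma~\ref{lem:code}. Proposition~\ref{pro:red} gives instances of width $k\leq\tau/((1-\delta)\log\beta)+O(1)$. An algorithm with running time $(\beta-\eps)^kn^{O(1)}$ would decide 3SAT in time $2^{\gamma\tau}n^{O(1)}$, contrary to the pw-SETH.
\end{proof}

\subsection{Algorithm for systems of bounded oddness}

We now prove Theorem~\ref{thm:odd}(A). Deleting arguments increases none of the parameters. So by Lemmas~\ref{lem:line} and~\ref{lem:obj} it suffices to decide whether $x_1$ has a line. We test the sequence $(x_1)$ directly and look for longer lines as follows.

Compute, in time $2^{O(p)}n^{O(1)}$~\cite{RSV}, a set $Z$ of at most $p$ arguments and a bipartition of $G_F^\ext-Z$ into two \emph{sides}. Guess the last entry of the line. Call a value \emph{special} if it belongs to $x_1$, to the last entry, or to an argument of $Z$. Guess the sequence $c_0=x_1,c_1,\dots,c_r$ of entries with special values, so that $1\leq r\leq p+1$.

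An argument is \emph{inner} if it has a partner and its value is not special. The entries strictly between $c_{j-1}$ and $c_j$ are inner and form \emph{segment} $j$. Inner partners lie on opposite sides. So by L1 all entries of segment $j$ lie on one side $\sigma_j$, which we also guess (arbitrarily if the segment is empty). There are $(p+1)^{O(p)}n$ guesses in total.

An argument is \emph{banned} if $\bar c_r$ exists, attacks it, and is not attacked by $c_r$. We discard the guess unless the $c_j$ have distinct values, $c_0,\dots,c_{r-1}$ have partners, and no $c_j$ is banned or attacks an earlier $c_i$. We use the following notions for $j\in\{1,\dots,r\}$.
\begin{itemize}
\item $P_j$ is the set of inner arguments on side $\sigma_j$ that are not banned, attack none of $c_0,\dots,c_{j-1}$, and are attacked by none of $c_j,\dots,c_r$.
\item A \emph{$j$-attack} is an attack $(x,y)$ with $x\in P_j\cup\{c_j\}$ and $\bar y\in P_j\cup\{c_{j-1}\}$.
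\item The arguments $\bar c_{j-1}$ and $c_j$ are the \emph{terminals of color $j$}. The set $U$ consists of the terminals and the inner arguments.
\item A \emph{run} is a maximal interval of $\{1,\dots,r\}$ on which $\sigma$ is constant. The \emph{active classes} of an inner argument are the runs of its own side. The remaining indices form its \emph{passive class}, which may be empty.
\end{itemize}

\begin{DEF}
A \emph{scheme} consists of a coloring $\kappa\colon U\to\{0,\dots,r\}$, a class $K(u)$ for each inner argument $u$, and a set $M$ of attacks, such that:
\begin{itemize}
\item[S1] Terminals have their own colors, and $\kappa(u)=\kappa(\bar u)\in K(u)\cup\{0\}$ for every inner $u$.
\item[S2] There is no attack $(x,y)$ between inner arguments for which $K(x)$ and $K(y)$ are active and $K(x)$ is a later run than $K(y)$.
\item[S3] Each attack in $M$ is, for some $j\geq1$, a $j$-attack between arguments of color $j$. Each argument of nonzero color is an end of at least one attack in $M$.
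\end{itemize}
The scheme is \emph{exact} if no argument is an end of two attacks in $M$.
\end{DEF}

\begin{LEM}\label{lem:scheme}
There is a line for $x_1$ with at least two entries if and only if some guess has an exact scheme.
\end{LEM}
\begin{proof}
Given a line, take the matching guess. Give color $j$ to the entries of segment $j$ and their partners, and color $0$ to the other inner arguments. Let $K(u)$ be the class that contains $\kappa(u)$, or the passive class if $\kappa(u)=0$. Let $M$ consist of the attacks in L1. Only entries receive active classes, so S2 follows from L2. This is an exact scheme.

Conversely, take an exact scheme and a color $j\geq1$. The terminal $\bar c_{j-1}$ can only be the target of its attack in $M$. Let $x$ be the attacker. If $x\neq c_j$, then $x\in P_j$. Its partner has color $j$ and is not on side $\sigma_j$, so it is again the target of its attack in $M$. We continue in this way. No argument recurs, because $M$ is a matching and we started at a terminal. Hence we reach $c_j$.

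Concatenate $c_0$ and the sequences of attackers for $j=1,\dots,r$. The entries have distinct values, and L1 holds. L3 holds because no entry is banned. For pairs of entries that involve some $c_j$, L2 follows from the conditions on the guess and the sets $P_j$. Two inner entries joined by an attack lie on opposite sides. So their classes are different runs and are active, and by S2 the attacker comes first.
\end{proof}

We count exact schemes by inclusion--exclusion, as is done for perfect matchings~\cite{BH,RBR}. The additional point is that the sum over the color of a value can be placed on the edge between its two arguments. A bag then need not distinguish an unused argument from a colored one that is excluded from $M$.

\begin{LEM}\label{lem:count}
For a given guess, the exact schemes can be counted in time $(\lfloor3p/2\rfloor+3)^{k+1}(pn)^{O(1)}$.
\end{LEM}
\begin{proof}
A \emph{state} of $u\in U$ is a pair $(K,a)$, where $K$ is a class of $u$ and $a\in K\cup\{0\}$. A terminal of color $j$ has the single class $\{j\}$. The classes of an inner argument partition $\{1,\dots,r\}$, and there are at most $\lceil r/2\rceil+1$ of them. So an argument has at most $r+\lceil r/2\rceil+1\leq\lfloor3p/2\rfloor+3$ states. With an indeterminate $\lambda$, put
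\[
\varphi((K,a),c)=
\begin{cases}
\lambda&\text{if }a=c=0,\\
1&\text{if }a=c\neq0,\\
-1&\text{if }a=0\text{ and }c\in K,\\
0&\text{otherwise.}
\end{cases}
\]
The \emph{weight} of an assignment of states $s(u)=(K(u),a(u))$ is the product of these factors:
\begin{itemize}
\item $\sum_{c=0}^r\varphi(s(u),c)\,\varphi(s(\bar u),c)$ for each pair $\{u,\bar u\}$ of inner partners;
\item $\varphi(s(u),j)$ for each terminal $u$ of color $j$;
\item $1+\lambda^2$ for each $j\geq1$ and each $j$-attack $(x,y)$ with $a(x)=a(y)=j$;
\item $0$ for each attack that violates S2.
\end{itemize}
Let $W(\lambda)$ be the sum of all weights. Expanding the products amounts to choosing a coloring $\kappa$ and the set $M$ of attacks that contribute $\lambda^2$. A nonzero term satisfies S1 and S2 and has $a(u)\in\{0,\kappa(u)\}$ for all $u$. Therefore it also satisfies the first sentence of S3.

Fix $\kappa$, $K$, and $M$ with these properties, and sum over $a$. An argument of color $0$ contributes $\lambda$. An end of an attack in $M$ must have $a(u)=\kappa(u)$ and contributes $1$. Any other argument contributes $1-1=0$. Hence
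\[
W(\lambda)=\sum_{\text{schemes }(\kappa,K,M)}\lambda^{|\kappa^{-1}(0)|+2|M|}.
\]
By S3 each exponent is at least $|U|$, with equality precisely for exact schemes. So their number is the coefficient of $\lambda^{|U|}$.

Each factor depends on the state of one argument or of two arguments adjacent in $G_F^\ext$. We can thus compute $W$ by variable elimination~\cite{Dechter} along the tree decomposition, with one table entry for each assignment of states to a bag. The entries are polynomials whose degrees and coefficient lengths are polynomially bounded.
\end{proof}

Lemmas~\ref{lem:scheme} and~\ref{lem:count}, applied to all guesses, prove Theorem~\ref{thm:odd}(A).

\section{Factorial dependence on treewidth}\label{sec:fact}

We now drop the bound on the oddness.

\begin{THE}\label{thm:fact}
\emph{(A)} Both acceptance problems can be decided in time $k!\,2^{O(k)}n$ for instances of width $k$.

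Now fix either problem, and restrict it to path instances from one of the following classes: all systems; systems of value-width~2 and attack-width~1; systems of value-width~2 that become bipartite by deleting one attack.

\emph{(B)} The problem can be decided in time $(k!)^{1-\eps}n^{O(1)}$ for some $\eps>0$ if and only if the pw-SETH fails.

\emph{(C)} The problem can be decided in time $(k!)^{o(1)}n^{O(1)}$, with effective $o(1)$, if and only if the pw-ETH fails. In particular, such an algorithm would imply $\mathrm{FPT}=\mathrm{W}[1]$.
\end{THE}

The algorithmic directions use a dynamic program that stores the order of the values in a bag. We prove the following lemma in the appendix.

\begin{LEM}\label{lem:dp}
\emph{(A)} If each bag contains at most $s$ arguments with at most $q$ different values, then both problems can be decided in time $q!\,2^{O(s)}n$.

\emph{(B)} \textsc{Subjective Acceptance} and the complement of \textsc{Objective Acceptance}, on path instances of width $k$, reduce in polynomial time to satisfiability of 3CNF formulas of width $k\log k+O(k)$.
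\end{LEM}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
Part (A) is Lemma~\ref{lem:dp}(A) with $q=s=k+1$.

For the lower bounds let $\Phi$ have width $\tau$, which we may assume to be large. Put
\[
\mu=\lfloor\log\tau-2\log\log\tau\rfloor,\qquad p=2^{\mu+1}-1 .
\]
With a single left position and $m=0$, the set $C=\{1,3,\dots,p\}$ is a code of length $g=1$ and size $2^\mu$. For either problem and each of the three classes, Proposition~\ref{pro:red} gives in polynomial time a path instance of width
\[
k\leq\lceil(\tau+1)/\mu\rceil+O(\tau/\log^2\tau)=(1+o(1))\,\tau/\log\tau .
\]
Thus $\log k!\leq k\log k\leq(1+o(1))\tau$. In the other direction, Lemma~\ref{lem:dp}(B) turns a path instance of width $k$ into a formula of width $\tau\leq(1+o(1))\log k!$.

So a saving of a constant factor in the exponent transfers in both directions, which proves (B). Effective savings transfer as well. In the first reduction, an exponent $(k\log k)/f(k)$ is $O(\sqrt\tau\log\tau+\tau/f(\lfloor\sqrt\tau\rfloor))$. In the second, an exponent $\tau/f(\tau)$ is $O(k+(k\log k)/f(k))$. This proves (C).
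\end{proof}

Kim, Ordyniak, and Szeider also obtained linear time when both the value-width and the treewidth of the value graph are bounded. The same dependence is optimal there.

\begin{COR}
Fix $w\geq2$. For systems of value-width at most $w$, given with a tree decomposition of width $k$ of the value graph, both problems can be decided in time $k!\,2^{O(wk)}n$. Under the pw-SETH neither can be decided in time $(k!)^{1-\eps}n^{O(1)}$ for any $\eps>0$.
\end{COR}
\begin{proof}
Replacing each value in a bag by its arguments gives a decomposition of $G_F^\ext$~\cite{KOS}. Lemma~\ref{lem:dp}(A) applies to it with $q=k+1$ and $s=w(k+1)$. Conversely, the arguments of a value form a clique of $G_F^\ext$. So replacing each argument by its value turns a decomposition of $G_F^\ext$ into one of the value graph, of no larger width. The lower bound now follows from Theorem~\ref{thm:fact}(B).
\end{proof}

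\section{Conclusion}\label{sec:concl}

Under the pw-SETH, the cost of treewidth in persuasive argumentation is $(k!)^{1+o(1)}$, essentially the number of ways in which an audience can order one bag. The cost is the same for value-width~2 at a distance of one attack from the bipartite case. For value-width~2 it does fall with the oddness, and under the same hypothesis the optimal base is $\Theta(p)$ for oddness $p\geq1$ and exactly $4$ for oddness~$1$.

The exact base for $p\geq2$ remains open. Our algorithm pays for a line that crosses a bag in any segment, whereas our reduction allows crossings only in the last two phases. If a channel could be crossed in two phases of equal parity, a line might use it to skip everything between them. It would be interesting to know whether a reduction can prevent such shortcuts, or whether an algorithm can exploit them.

\section*{Appendix: Technical proofs}

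\begin{proof}[Proof of Lemma~\ref{lem:line}]
Given a line, take an audience with $\eta(x_1)<\dots<\eta(x_\ell)$ and all other values below $\eta(x_1)$. Let $S$ be its extension. We show $x_i\in S$ for $i=\ell,\dots,1$. By L2, every attacker of $x_i$ in $F_\leq$ is some $\bar x_j$ with $j\geq i$. If $j<\ell$, it is attacked by $x_{j+1}\in S$. If $j=\ell$, it is attacked by $x_\ell$ because of L3. In that case $i<\ell$, since no cycle lies within a value, and so $x_\ell\in S$ is already known. Thus no attacker of $x_i$ in $F_\leq$ lies in $S$, and $x_i\in S$.

Conversely, let $x_1$ lie in the extension $S$ of some $F_\leq$. Take a longest sequence $(x_1,\dots,x_\ell)$ of members of $S$ that has strictly increasing values and satisfies L1. An attack on an earlier entry would be present in $F_\leq$, so L2 holds. Suppose that L3 fails. Then $\bar x_\ell$ attacks a member of $S$ in $F_\leq$, so $\bar x_\ell\notin S$. Hence some $y\in S$ attacks $\bar x_\ell$ in $F_\leq$. As L3 fails, $y\neq x_\ell$, and so $\eta(y)>\eta(x_\ell)$. Appending $y$ gives a longer sequence, a contradiction.
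\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Going along the path decomposition, give each Boolean variable one of $\tau+1$ \emph{slots}, so that variables in a common bag get different slots. Group the slots into $\lceil(\tau+1)/\mu\rceil$ \emph{registers} of $\mu$ slots, padding the last one, and identify $C$ with $\{0,1\}^\mu$. Choose for each clause of $\Phi$ a bag that contains its variables, and sort the clauses by these bags.

Stage $j$ has an \emph{old} and a \emph{new} variable for each of the at most three registers used by the $j$th clause. One clause of the stage says that the new contents satisfy the $j$th clause of $\Phi$. At most $6\mu$ further clauses say that the old and new contents agree in every slot, except for the slots of Boolean variables whose first occurrence is in the $j$th clause. Each new variable is linked to the next old variable of the same register, if there is one. The load is at most the number of registers.

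From the first to the last occurrence of a Boolean variable, all chosen bags contain it. No other variable of its slot occurs in this range, so in a solution the slot keeps its content there. These contents satisfy $\Phi$. Conversely, given a satisfying assignment, start with all slots zero and write the value of each variable into its slot at its first occurrence. This gives a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
(A) We decide whether some audience has an extension that contains $x_1$, or one that omits $x_1$. In time $s^{O(1)}n$ we make the decomposition nice, with empty leaf and root bags and with each bag contained in an original bag~\cite{Cygan}. Let $\chi(t)$ be the bag at node $t$, and let $X_t$ be the union of the bags in the subtree of $t$.

A \emph{partial solution} at $t$ consists of a total order on $\eta(X_t)$ and a set $S\subseteq X_t$. With respect to the attacks within $X_t$ that survive this order, $S$ must contain no attack and must attack every argument of $X_t\setminus(\chi(t)\cup S)$. If $x_1\in X_t$, its membership in $S$ must be as required. The \emph{record} of the partial solution consists of the order on $\eta(\chi(t))$, the set $S\cap\chi(t)$, and the set $D$ of arguments of $\chi(t)$ that $S$ attacks.

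Arguments of equal value are adjacent in $G_F^\ext$. So a value that occurs both in $X_t$ and outside $X_t$ occurs in $\chi(t)$. Likewise, at a join node a value that occurs in both subtrees occurs in the bag. Moreover, two total orders that agree on their common elements have a common extension. Hence the records can be computed bottom-up as follows.
\begin{itemize}
\item When $x$ is introduced, we choose a position for $\eta(x)$ if this value is new to the bag, and we choose whether $x\in S$. We check the attacks between $x$ and the bag and update $D$.
\item When $x$ is forgotten, we require $x\in S\cup D$ and restrict the record.
\item At a join node we combine records with the same order and the same set $S\cap\chi(t)$, taking the union of their sets $D$.
\end{itemize}
Each node takes time $q!\,2^{O(s)}$. The audience we seek exists if and only if the root has a record.

(B) On a path there are no joins, and we ask for one sequence of records that obeys the first two rules. Store a record in $k+1$ registers of $\log k+O(1)$ bits, one for each argument of the bag. A register holds the position of the argument's value in the order, and its membership in $S$ and in $D$.

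Each transition splits into $O(k)$ steps, each of which relates the old and new contents of at most two registers. To introduce $x$, we guess whether $x\in S$ and start with $x\notin D$. We copy its position from an argument of equal value if the bag has one. Otherwise we guess the position and increment, one register at a time, all other positions that are at least as large. Then we treat the attacks between $x$ and each other argument in turn. To forget $x$, we check its two bits. If its value leaves the bag, we decrement the larger positions one at a time.

Use fresh Boolean variables for each new register content, and express each step by $k^{O(1)}$ clauses on its $O(\log k)$ variables. The resulting formula is satisfiable if and only if the sequence of records exists. For each step take a bag with the current contents of all registers and the at most two new contents. This is a path decomposition of width at most $(k+3)(\log k+O(1))$. Splitting long clauses into chains of 3-clauses in the usual way adds at most two to the width.
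\end{proof}

\end{document}
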